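# Subgoal Design under Misspecified Training Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

The BESD algorithm of Wang, Poloczek and Jiang selects subgoals for a reinforcement learning agent from practice trials of several lengths. Its model makes every training curve a straight line, and its convergence guarantee assumes that this model is correct. We ask when BESD finds the best design for *arbitrary* training curves, and answer with a sharp criterion that covers every finite-rank model. If an explicit index exceeds one, BESD runs a bounded number of short trials on every sequence of observations, and it is consistent however wrong the model is. The published configuration is of this kind. If the index is below one, there are instances on which BESD recommends an inferior design forever. This can happen even while it runs the best design at full length infinitely often. The index is that of Elfving's optimal design theorem, except that the cost of a trial enters squared.

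## 1 Introduction

We study the selection of an exploration strategy when the model of the agent's learning progress is wrong. In the setting of Wang et al. (2019), a subgoal design $\theta$ has expected score $u(\theta,\tau)$ after $\tau$ interactions with a random environment. The aim is to maximize the score at the test length $T$. Their algorithm, Bayesian exploratory subgoal design (BESD), repeatedly picks a design, a trial length and a number of replications so as to maximize the expected gain in score per interaction.

The Gaussian process behind BESD has features $(1,\tau)$, so it treats each curve $u(\theta,\cdot)$ as exactly affine. The algorithm, however, is offered three trial lengths. Three values of a training curve are rarely collinear, and the error can have either sign.

1. A design that sends the agent to a distant key may earn nothing until late in training. Its short trials understate it.
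2. A design that sends the agent to a nearby reward may improve quickly and then level off. Its short trials overstate it.

Such curves lie outside the support of the prior, so more data need not remove the error. The limit depends on the mix of lengths that BESD chooses, and that mix depends on its own biased estimates.

**Main Contributions.** We define an index $\rho$, computed by a small linear program from the features, the assumed noise levels and the costs.

1. If $\rho>1$, the number of short trials has a deterministic bound, and BESD is consistent for all training curves. This removes both the affine and the Gaussian assumption from the finite-design guarantee for the published configuration.
2. If $\rho<1$, consistency fails. For two features and three lengths, it can fail even when every assumed noise variance is correct.
3. We identify a failure that occurs even when full-length trials are the most economical experiments. At a near tie, BESD switches to cheap trials, and their bias keeps the better design from taking the lead.

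After reviewing earlier work in Section 2, we set up the model in Section 3 and state the results in Section 4. Section 5 evaluates the index on examples. The main proofs are in the appendices.

## 2 Related Work

BESD is a cost-normalized knowledge-gradient policy (Frazier et al., 2009; Poloczek et al., 2017). The consistency theorems in those papers, in Wang et al. (2019) and in Bect et al. (2019) take the objective to be drawn from the prior. Ryzhov (2016) and Li and Gao (2022) treat fixed objectives, but they give each alternative its own parameter, so no extrapolation bias arises. Astudillo et al. (2021) show that expected improvement per unit cost can be arbitrarily poor at a finite budget under a correct prior.

Existing guarantees for unreliable cheap evaluations restrict the error. Kandasamy et al. (2016) assume known bounds on the bias. The regret bounds of Bogunovic and Krause (2021) contain a term proportional to the misspecification. Mikkola et al. (2023) document failures of multi-fidelity methods and propose a safeguard, which they analyze for objectives drawn from a known Gaussian process. Our results concern the unmodified algorithm and allow an error of any size.

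The weighted $\ell_1$ problem defining our index goes back to Elfving (1952). The closest sequential work is Liang and Mu (2020), where such a quantity governs which Gaussian sources myopic agents end up using. Their agents have a correct model and minimize variance, so their choices do not depend on the observed values. Our threshold comes from that dependence. The general idea that a wrong model can hold a learner at indifference appears in Esponda and Pouzo (2016).

## 3 Problem Formulation

Let $\Theta=\{1,\dots,K\}$, with $K\ge2$, be the discretized set of designs. Let $\mathcal T$ be a finite set of positive lengths with maximum $T$, and call the other lengths *short*. Let $\mathcal Q$ be a finite set of positive integers with maximum $Q$.

A *cell* is a pair $x=(\theta,\tau)$. A *trial* $(x,q)$, with $q\in\mathcal Q$, returns the average of $q$ scores and costs $q\kappa(\tau)$. Here $\kappa$ is positive and nondecreasing. Wang et al. use $\kappa(\tau)=\tau$. We write $N_x$ for the number of scores collected in cell $x$, including any initial sample, and $\bar y_x$ for their average. The iteration index is suppressed.

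### 3.1 The Model and the Algorithm

The features $\phi(\tau)$, $\tau\in\mathcal T$, span $\mathbb R^r$, and $c=\phi(T)\ne0$. We identify $v\in\mathbb R^r$ with the curve $v(\tau)=\phi(\tau)^\top v$. For $p=(p_\theta)\in(\mathbb R^r)^K$ we write $p(x)=p_\theta(\tau)=\phi_x^\top p$, where $\phi_x=e_\theta\otimes\phi(\tau)$.

The algorithm assumes that $f\sim\mathcal N(0,\Lambda^{-1})$ for a positive definite $\Lambda$. It also assumes that a score in cell $x$ is normal with mean $f(x)$ and variance $\lambda_x=s_x^2>0$. The product kernel of Wang et al., with nonsingular hyperparameter matrix, is a special case with $\phi(\tau)=(1,\tau)^\top$. The posterior precision and covariance are

$$H=\Lambda+\sum_x\frac{N_x}{\lambda_x}\phi_x\phi_x^\top,\qquad \Sigma(x,x')=\phi_x^\top H^{-1}\phi_{x'}.$$

Let $\mu_\theta$ be the posterior mean of $f(\theta,T)$. A *leader* is a maximizer of $\mu_\theta$, and the *lead* is the difference between the two largest $\mu_\theta$. With $Z$ standard normal, put

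$$b_\theta(x,q)=\frac{\Sigma((\theta,T),x)}{\sqrt{\lambda_x/q+\Sigma(x,x)}},\qquad G(b)=\mathbb E\max_\theta(\mu_\theta+b_\theta Z)-\max_\theta\mu_\theta .$$

BESD selects a trial maximizing $G(b(x,q))/(q\kappa(\tau))$ and recommends a leader. Ties are broken arbitrarily.

### 3.2 The True Scores

The true mean $u$ is any function on the cells. Our only assumption on the data is:

**(A)** In each cell that is tried infinitely often, $\bar y_x\to u(x)$.

This holds almost surely for i.i.d. scores with mean $u(x)$. It also holds if each trial has conditional mean $u(x)$ and bounded conditional variance given the past, so the replications within a trial may share an environment.

We call a run *consistent* if $\mu_\theta\to u(\theta,T)$ for all $\theta$. A consistent run eventually recommends only optimal designs.

## 4 The Consistency Criterion

### 4.1 The Index

An *extrapolation formula* is a vector $(\beta_\tau)_{\tau<T}$ with $\sum_{\tau<T}\beta_\tau\phi(\tau)=c$. It recovers the final value of every model curve from its values at the short lengths. For a positive function $\omega$ on $\mathcal T$, define

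$$\rho_\theta(\omega)=\min_\beta\ \sum_{\tau<T}|\beta_\tau|\,\frac{\omega(\tau)\,s_{\theta\tau}}{\omega(T)\,s_{\theta T}}.$$

The minimum is over extrapolation formulas, and it is $\infty$ if there are none. Since $\kappa$ is nondecreasing,

$$\rho_\theta(\kappa)\le\rho_\theta(\sqrt\kappa)\le\rho_\theta(1).$$

The middle quantity is Elfving's. With a budget $B$ split optimally, the formula $\beta$ has variance $(\sum|\beta_\tau|s_{\theta\tau}\sqrt{\kappa(\tau)})^2/B$, while full-length trials give $s_{\theta T}^2\kappa(T)/B$. Thus $\rho_\theta(\sqrt\kappa)>1$ says that full-length trials are more economical than any extrapolation. The consistency of BESD is governed by the smaller index $\rho_\theta(\kappa)$.

### 4.2 Consistency and Its Failure

**Theorem 1.** *Suppose $\rho_\theta(\kappa)>1$ for every $\theta$.*

*(a) There is a constant $M$ such that BESD runs at most $M$ short trials on every sequence of observations. It depends only on the specification in Section 3.1, the costs, the menus $\mathcal T,\mathcal Q$ and the initial counts.*

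*(b) Every run satisfying (A) is consistent.*

*(c) If in addition the best design is unique, all but finitely many trials of such a run have length $T$ and $Q$ replications.*

The proof, in Appendix A, is pathwise and works for any prior mean. The hyperparameters may therefore be fitted to the initial sample, as in Wang et al. They divide by cost to keep BESD from always buying the most expensive trial. Part (c) shows that, under the hypothesis, the division only postpones this behavior.

**Corollary 1.** *Let $\kappa(\tau)=\tau$. Suppose the model curves include $1$ and $\tau$, and $\lambda_{\theta\tau}\ge\lambda_{\theta T}$ in every cell. Then the conclusions of Theorem 1 hold. In particular, they hold for the linear kernel and constant noise level used in the experiments of Wang et al.*

*Proof.* An extrapolation formula satisfies $\sum\beta_\tau=1$ and $\sum\beta_\tau\tau=T$. All lengths in these sums are below $T$, so some $\beta_\tau$ is negative. Hence $\sum|\beta_\tau|\tau s_{\theta\tau}>Ts_{\theta T}$. ∎

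The next theorem, proved in Appendix B, shows that the threshold is sharp for every prior covariance and every $\mathcal Q$.

**Theorem 2.** *Let the initial sample contain $n_0$ scores in each cell.*

*(a) Suppose $\rho_\theta(\kappa)<1$ for some $\theta$. There are a function $u$ and a number $\delta>0$ with the following property. For noise-free scores and every sufficiently large $n_0$, the recommendation at every iteration is $2\delta$ worse than the best design.*

*(b) Suppose two designs have $\rho_\theta(\kappa)<1$, and the short features are linearly independent. There are two-point score distributions, with variances exactly $\lambda_x$, for which the same conclusion holds with probability tending to one as $n_0\to\infty$.*

The cost enters squared for the following reason. At a near tie, $G(b)$ is almost linear in $b$, so BESD compares standard deviations per unit cost. Efficient estimation would compare variances per unit cost. Away from ties, $G$ is so sensitive to $b$ that costs hardly matter. The last theorem, proved in Appendix C, separates these two regimes.

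**Theorem 3.** *(a) Suppose $\rho_\theta(1)>1$ for every $\theta$. A run satisfying (A) is consistent whenever its lead has a positive limit inferior. If also $\rho_\theta(\kappa)<1$ for some $\theta$, then in the instance constructed for Theorem 2(a) the best design receives infinitely many full-length trials.*

*(b) Suppose each cell starts with $n_0$ scores and $\rho_\theta(1)^2(1+Q/n_0)<1$. Then BESD never selects $(\theta,T)$. Consequently, even with normal scores of variance $\lambda_x$, there is a $u$ for which it is not almost surely consistent.*

## 5 Numerical Examples

We evaluate the indices for $\kappa(\tau)=\tau$ and $\mathcal T=\{200,600,1000\}$, the lengths used in the first gridworld of Wang et al. In each row the extrapolation formula is unique.

| Features | Assumed noise $s$ | $\beta$ | $\rho(\kappa)$ | $\rho(\sqrt\kappa)$ | $\rho(1)$ |
|---|---|---|---|---|---|
| $(1,\tau)$ | $(1,1,1)$ | $(-1,2)$ | $7/5$ | $2.00$ | $3$ |
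| $(1,\tau)$ | $(1,1,3/2)$ | $(-1,2)$ | $14/15$ | $1.33$ | $2$ |
| $(1,(1-\tau/T)^2)$ | $(1,1,1)$ | $(-1/3,4/3)$ | $13/15$ | $1.18$ | $5/3$ |

The first row is the published configuration, which is consistent for all training curves.

Wang et al. suggest replacing the constant noise level by a more refined estimate. The second row shows that a *correct* refinement can destroy consistency, by Theorem 2(b). The third row shows the same for the curved features of Klein et al. (2017), a special case of a kernel of Wu et al. (2019).

In both failing rows, full-length trials are the most economical experiments. Theorem 1 gives two repairs. One is to divide the gain by $q\sqrt\tau$, which aligns the threshold with Elfving's. The other is to add a feature supported only at $T$, which makes every index infinite.

## 6 Conclusion

Whether BESD tolerates a wrong model of the training curve can be decided from its configuration alone. When every index $\rho_\theta(\kappa)$ exceeds one, short trials are transient and the model error washes out. When some index is below one, near ties can preserve the error indefinitely.

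We have not settled the boundary case $\min_\theta\rho_\theta(\kappa)=1$. We also leave open whether exactly normal scores always escape these near ties when $\rho_\theta(\kappa)<1<\rho_\theta(1)$. The bound $M$ can be large, so Theorem 1 is compatible with the early savings observed by Wang et al.

## References

R. Astudillo, D. R. Jiang, M. Balandat, E. Bakshy, and P. I. Frazier. Multi-step budgeted Bayesian optimization with unknown evaluation costs. *NeurIPS*, 2021.

K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25, 2019.

I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. *NeurIPS*, 2021.

G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23, 1952.

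I. Esponda and D. Pouzo. Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica*, 84, 2016.

P. I. Frazier and W. B. Powell. Paradoxes in learning and the marginal value of information. *Decision Analysis*, 7, 2010.

P. Frazier, W. Powell, and S. Dayanik. The knowledge-gradient policy for correlated normal beliefs. *INFORMS Journal on Computing*, 21, 2009.

K. Kandasamy, G. Dasarathy, J. Oliva, J. Schneider, and B. Póczos. Gaussian process bandit optimisation with multi-fidelity evaluations. *NeurIPS*, 2016.

A. Klein, S. Falkner, S. Bartels, P. Hennig, and F. Hutter. Fast Bayesian optimization of machine learning hyperparameters on large datasets. *AISTATS*, 2017.

Y. Li and S. Gao. On the finite-time performance of the knowledge gradient algorithm. arXiv:2206.06847, 2022.

A. Liang and X. Mu. Complementary information and learning traps. *Quarterly Journal of Economics*, 135, 2020.

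P. Mikkola, J. Martinelli, L. Filstroff, and S. Kaski. Multi-fidelity Bayesian optimization with unreliable information sources. *AISTATS*, 2023.

M. Poloczek, J. Wang, and P. Frazier. Multi-information source optimization. *NeurIPS*, 2017.

I. O. Ryzhov. On the convergence rates of expected improvement methods. *Operations Research*, 64, 2016.

G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112, 1989.

Y. Wang, M. Poloczek, and D. R. Jiang. Exploration via sample-efficient subgoal design. arXiv:1910.09143, 2019.

J. Wu, S. Toscano-Palmerin, P. I. Frazier, and A. G. Wilson. Practical multi-fidelity Bayesian optimization for hyperparameter tuning. *UAI*, 2019.

## A Proof of Theorem 1

Constants $C$, and those implicit in $O(\cdot)$, depend only on $\phi,\Lambda,\lambda,\kappa$ and $\mathcal Q$. Since $H\succeq\Lambda$ and $H\succeq N_x\phi_x\phi_x^\top/\lambda_x$, the Cauchy–Schwarz inequality gives

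$$\Sigma(x,x)\le\min\{C,\lambda_x/N_x\},\qquad \|b(x,q)\|_\infty\le C/\sqrt{N_x}.\tag{1}$$

The first lemma collects standard properties of the gain. Part (iii) quantifies the nonconcavity of the value of information (see Frazier and Powell, 2010).

**Lemma 1.** *The function $G$ is convex and even in $b$, and jointly continuous in $(\mu,b)$. It is zero on constant vectors and positive on all others. Moreover:*

*(i) $G(b)\le(\max_\theta b_\theta-\min_\theta b_\theta)/\sqrt{2\pi}$.*

*(ii) If $i$ is a leader, then $G(b)\ge|b_i-b_j|/\sqrt{2\pi}-(\mu_i-\mu_j)$ for all $j$.*

*(iii) If the lead is at least $\ell>0$, $b\ne0$ and $t>1$, then*

$$G(tb)\ge t^{-1}\exp\left(\frac{(1-t^{-2})\ell^2}{8\|b\|_\infty^2}\right)G(b).$$

*Proof.* For a leader $i$ we have $G(b)=\mathbb E\psi(Z)$, where

$$\psi(z)=\max_\theta\{\mu_\theta-\mu_i+(b_\theta-b_i)z\}\ge0.$$

The opening claims follow from this and the definition of $G$. Parts (i) and (ii) follow by taking expectations in

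$$\mu_j+\max(b_iZ,b_jZ)\le\max_\theta(\mu_\theta+b_\theta Z)\le\mu_i+\max_\theta b_\theta Z.$$

For (iii), $\psi$ vanishes on $|z|\le\ell/(2\|b\|_\infty)$, and the ratio of the density of $tZ$ to that of $Z$ is $t^{-1}\exp((1-t^{-2})z^2/2)$. ∎

The next lemma removes the posterior means from the selection rule.

**Lemma 2.** *Suppose BESD selects $(x,q)$ with $x=(\theta,\tau)$. There are $p\in(\mathbb R^r)^K$ and $\eta\in\mathbb R^K$ such that*

$$Hp=\sum_{\theta'}\eta_{\theta'}\phi_{(\theta',T)},\qquad p(x)=1,$$

*and, for every cell $x'=(\theta',\tau')$,*

$$|p(x')|\le R\sqrt{\frac{\lambda_{x'}+Q\Sigma(x',x')}{\lambda_x}},\qquad R=\max\left\{1,\frac{\kappa(\tau')}{\kappa(\tau)}\right\}.\tag{2}$$

*In particular $\|p\|\le C$. Given $t>1$ and $\ell>0$, one may instead take $R=t$ and $\|p\|\le Ct$ whenever the lead is at least $\ell$ and $N_x$ is sufficiently large.*

*Proof.* The posterior covariance of $(f(\theta,T))_\theta$ is nonsingular and $K\ge2$, so one of its columns is nonconstant. Some trial therefore has positive gain, and $b=b(x,q)$ satisfies $G(b)>0$.

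For $t\ge1$, let $\eta$ be a subgradient of $G$ at $tb$. Since $G(0)=0$, we have $t\eta^\top b\ge G(tb)>0$. Suppose $G(b')\le R_0G(tb)$ with $R_0\ge1$. The subgradient inequality at $\pm b'$ gives

$$|\eta^\top b'|\le t\eta^\top b+(R_0-1)G(tb)\le R_0t\,\eta^\top b.\tag{3}$$

Take $b'=b(x',q)$. The selection rule gives $G(b')\le G(b)\kappa(\tau')/\kappa(\tau)$. Thus (3) applies with $t=1$ and $R_0=R$. In the second case of the lemma, (1) and Lemma 1(iii) show that (3) applies with the given $t$ and $R_0=1$.

Now put $p=H^{-1}\sum_{\theta'}\eta_{\theta'}\phi_{(\theta',T)}$. Then

$$\eta^\top b(x',q)=\frac{\sqrt q\,p(x')}{\sqrt{\lambda_{x'}+q\Sigma(x',x')}}.$$

Rescaling $p$ and $\eta$ so that $p(x)=1$ turns (3) into (2). The norm bound follows from (1) and (2), because the $\phi_{x'}$ span the whole space. ∎

**Proof of part (a).** We use a comparator potential of the kind familiar from online least squares (Azoury and Warmuth, 2001). Fix $\theta$, omit it from subscripts of $N$, $\lambda$ and $s$, and set $R_\tau=\kappa(T)/\kappa(\tau)$. Linear programming duality gives

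$$\rho_\theta(\kappa)=\sup\{v(T):\ |v(\tau)|\le s_\tau/(R_\tau s_T)\text{ for all }\tau<T\}.$$

Since this exceeds one, there are a curve $v$ and a number $\alpha\in(0,1)$ with

$$v(T)=1,\qquad |v(\tau)|\le\alpha s_\tau/(R_\tau s_T)\quad(\tau<T).\tag{4}$$

Let $\nu$ be the smallest eigenvalue of $\Lambda$, and define

$$S=\nu I+\sum_{\tau<T}\frac{N_\tau}{\lambda_\tau}\phi(\tau)\phi(\tau)^\top,\qquad P=\min_{w(T)=1}w^\top Sw=\frac1{c^\top S^{-1}c}.$$

The minimizer is $h=PS^{-1}c$. The quantity $P$ never decreases and is at least $\nu/\|c\|^2$. Since $H$ dominates the block diagonal matrix formed from the matrices $S$ of all designs,

$$\Sigma((\theta,T),(\theta,T))\le1/P.\tag{5}$$

Suppose BESD selects a short trial $((\theta,\tau),q)$ with $N_\tau\ge1$, and take $p$ from Lemma 2. Block $\theta$ of the equation for $Hp$ shows that $Sp_\theta$ is a multiple of $c$ plus the vector $e=\nu p_\theta-(\Lambda p)_\theta$. This vector satisfies $\|e\|\le C$.

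Put $d=p_\theta-p_\theta(T)h$. Then $c^\top d=0$ and $Sh=Pc$, so

$$d^\top Sd=d^\top e\le C\sqrt{d^\top Sd/\nu}.$$

Hence $N_\tau d(\tau)^2/\lambda_\tau\le d^\top Sd\le C$. As $p_\theta(\tau)=1$, it follows that $|p_\theta(T)h(\tau)|\ge1-C/\sqrt{N_\tau}$. Bounding $p_\theta(T)$ by (2) and (5), we obtain

$$\frac{h(\tau)^2}{\lambda_\tau}\ge\frac{(1-C/\sqrt{N_\tau})_+^2}{R_\tau^2(\lambda_T+Q/P)}.$$

Let $P^+$ be the value of $P$ after the trial. The Sherman–Morrison formula and the bound $\phi(\tau)^\top S^{-1}\phi(\tau)\le\lambda_\tau/N_\tau$ give

$$P^+-P\ge P^2\left(\frac1P-\frac1{P^+}\right)=\frac{h(\tau)^2}{\lambda_\tau/q+\phi(\tau)^\top S^{-1}\phi(\tau)}\ge\frac{qF}{R_\tau^2\lambda_T},\tag{6}$$

where

$$F=\frac{(1-C/\sqrt{N_\tau})_+^2}{(1+Q/N_\tau)(1+Q/(\lambda_TP))}.$$

Choose an integer $n_*$ so that $F\ge(1+\alpha^2)/2$ whenever $N_\tau\ge n_*$ and $P\ge n_*$. Call a short trial on $\theta$ *exceptional* if one of these two conditions fails. At most $n_*|\mathcal T|$ such trials have $N_\tau<n_*$. Every other short trial on $\theta$ raises $P$ by at least a fixed positive amount, by (6) and $P\ge\nu/\|c\|^2$. So the number of exceptional trials is bounded.

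Consider $W=v^\top Sv-P\ge0$, which changes only at short trials on $\theta$. By (4), such a trial raises $v^\top Sv$ by at most $\alpha^2q/(R_\tau^2\lambda_T)$. An exceptional trial therefore raises $W$ by at most $Q/\lambda_T$. Every other short trial lowers it by at least $(1-\alpha^2)/(2R_\tau^2\lambda_T)$. This bounds the number of short trials on $\theta$, independently of the observations. Summing over $\theta$ proves (a).

**Proof of part (b).** This step follows the usual knowledge-gradient argument (Frazier et al., 2009). It uses only (A) and the finiteness of the number of short trials.

Let $J\ne\varnothing$ be the set of designs with infinitely many full-length trials. Condition the prior on the finitely many observations outside the cells $J\times\{T\}$. The vector $(f(\theta,T))_\theta$ is then normal, with some mean $\bar\mu$ and nonsingular covariance $\Gamma$. At all late iterations, its posterior mean and covariance are

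$$\bar\mu+\Gamma_{\cdot J}(\Gamma_{JJ}+D)^{-1}(\bar y_J-\bar\mu_J),\qquad \Gamma-\Gamma_{\cdot J}(\Gamma_{JJ}+D)^{-1}\Gamma_{J\cdot}.$$

Here $\bar y_J=(\bar y_{\theta T})_{\theta\in J}$ and $D=\operatorname{diag}(\lambda_{\theta T}/N_{\theta T})_{\theta\in J}\to0$. Both expressions converge, and $\mu_\theta\to u(\theta,T)$ for $\theta\in J$.

Suppose $\theta\notin J$. Then $b((\theta,T),q)$ converges to a vector that is zero on $J$ and positive at $\theta$, so the gain of this trial has a positive limit. The gains of the selected trials tend to zero, by (1) and Lemma 1(i). This contradicts the selection rule, so $J=\Theta$.

**Proof of part (c).** By (b), the lead has a positive limit. Suppose a trial $(x,q)$ with $q<Q$ is selected infinitely often. Then $b(x,q)\to0$, and $b(x,Q)=t\,b(x,q)$ with $t\to\sqrt{Q/q}>1$. Lemma 1(iii) shows that $G(b(x,Q))/G(b(x,q))\to\infty$ along these selections. The ratio eventually exceeds $Q/q$, contradicting the selection rule. ∎

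## B Proof of Theorem 2

Every count is now at least $n_0$. We compare the posterior with separate weighted least-squares fits. Define

$$A_\theta=\sum_\tau\frac{N_{\theta\tau}}{\lambda_{\theta\tau}}\phi(\tau)\phi(\tau)^\top,\qquad \hat f_\theta=A_\theta^{-1}\sum_\tau\frac{N_{\theta\tau}\bar y_{\theta\tau}}{\lambda_{\theta\tau}}\phi(\tau),$$

$$m_\theta=\hat f_\theta(T),\qquad V_\theta=c^\top A_\theta^{-1}c=O(1/n_0),\qquad h_\theta=A_\theta^{-1}c/V_\theta.$$

We use the following theorem of Stewart (1989). If $X$ has full column rank, then $(X^\top DX)^{-1}X^\top D$ is bounded uniformly over positive diagonal matrices $D$.

It gives $\|\hat f_\theta\|=O(\max_\tau|\bar y_{\theta\tau}|)$, uniformly in the counts. It also gives $\|h_\theta\|=O(1)$. Indeed, $h_\theta$ minimizes $w^\top A_\theta w$ over the fixed affine space $w(T)=1$, which is a full-rank weighted least-squares problem with fixed data.

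**Lemma 3.** *We have*

$$\Sigma((\theta,T),(\theta',\tau))=V_\theta\big[\mathbf 1_{\{\theta=\theta'\}}h_\theta(\tau)+O(1/n_0)\big],\tag{7}$$

$$\mu_\theta=m_\theta+O\big(V_\theta\max_x|\bar y_x|\big).\tag{8}$$

*There is also a constant $h_0>0$ such that, for large $n_0$, every selected cell $(\theta,\tau)$ satisfies $|h_\theta(\tau)|\ge h_0$.*

*Proof.* Let $A=\operatorname{diag}(A_\theta)$. Then $H=A+\Lambda$, and both $A^{-1}$ and $H^{-1}$ are $O(1/n_0)$. The identity $H^{-1}=A^{-1}(I-\Lambda H^{-1})$ gives

$$\phi_{(\theta,T)}^\top H^{-1}=V_\theta(e_\theta\otimes h_\theta)^\top(I-\Lambda H^{-1}).$$

This proves (7). It also proves (8), since the posterior mean of $f$ is $\hat f-H^{-1}\Lambda\hat f$.

For a selected cell, the vector of Lemma 2 satisfies $p_\theta=\eta_\theta V_\theta h_\theta+O(1/n_0)$. Evaluating at $T$ gives $\eta_\theta V_\theta=O(1)$. Evaluating at $\tau$ then gives $1\le C|h_\theta(\tau)|+O(1/n_0)$. ∎

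Write $V=V_1+V_2$.

**Lemma 4.** *There is $z\in(0,1)$ such that the following holds for large $n_0$. Suppose design 1 is a leader and $\mu_1-\mu_2\le3zV$. If $i\in\{1,2\}$ and $\rho_i(\kappa)<1$, then BESD does not select the cell $(i,T)$.*

*Proof.* Suppose it selects $((i,T),q)$. By (7), the symmetry of $\Sigma$ and Lemma 1(i), the gain of this trial is at most

$$\sqrt{q/(2\pi)}\;V_i\big[1/s_{iT}+O(1/n_0)\big].$$

For $k\in\{1,2\}$ and any $\tau$, (7) and Lemma 1(ii) show that the gain of $((k,\tau),q)$ is at least

$$\sqrt{q/(2\pi)}\;V_k|h_k(\tau)|/s_{k\tau}-O\big((z+1/n_0)V\big).$$

The selection rule therefore implies

$$V_k|h_k(\tau)|\le\frac{\kappa(\tau)s_{k\tau}}{\kappa(T)s_{iT}}V_i+O\big((z+1/n_0)V\big).\tag{9}$$

Take $\tau=T$ and sum over $k$. For small $z$ and large $n_0$, this gives $V=O(V_i)$.

Next let $\beta$ attain $\rho_i(\kappa)$. Since $1=h_i(T)=\sum_{\tau<T}\beta_\tau h_i(\tau)$, inequality (9) with $k=i$ yields $1\le\rho_i(\kappa)+O(z+1/n_0)$. This is false for small $z$ and large $n_0$. ∎

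**The instance.** Label the designs so that $\rho_2(\kappa)<1$, and in case (b) also $\rho_1(\kappa)<1$. Take $z$ from Lemma 4. We choose $\delta>0$ small, then $\varepsilon$ small relative to $\delta$, and finally $n_0$ large. In case (a) we set $\varepsilon=0$.

Put $\gamma_\theta=V_\theta N_{\theta T}/\lambda_{\theta T}$. An extrapolation formula exists, so a curve with $w(T)=1$ cannot vanish at all short lengths. Thus $1/V_\theta=h_\theta^\top A_\theta h_\theta>N_{\theta T}/\lambda_{\theta T}$, and $0<\gamma_\theta<1$. The initial value $\gamma^0$ of $\gamma_2$ does not depend on $n_0$. Set $L=3/(1-\gamma^0)$.

Fix a model curve $v$ with $v(T)=1$. Define $u(\theta,T)=u_\theta$, and $u(\theta,\tau)=a_\theta v(\tau)$ for $\tau<T$, with the following values.

| Design | True final score $u_\theta$ | Extrapolated score $a_\theta$ |
|---|---|---|
| $1$ | $-\delta$ | $-\delta$ in (a), $L\delta$ in (b) |
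| $2$ | $\delta$ | $-L\delta$ |
| $\theta\ge3$ | $-3\delta$ | $-3\delta$ |

In case (a), every score equals $u(x)$.

In case (b), the extrapolation formula $\beta$ is unique. The equation $A_\theta h_\theta=c/V_\theta$ can be written

$$\sum_{\tau<T}\frac{N_{\theta\tau}h_\theta(\tau)}{\lambda_{\theta\tau}}\phi(\tau)=\frac{1-\gamma_\theta}{V_\theta}\,c.$$

So $h_\theta(\tau)$ is always a positive multiple of $\beta_\tau$. This also holds at $T$ if we set $\beta_T=1$.

Let $\zeta_x$ equal $-\varepsilon$ with probability $\lambda_x/(\lambda_x+\varepsilon^2)$, and $\lambda_x/\varepsilon$ otherwise. It has mean zero and variance $\lambda_x$. Put $\sigma_2=-1$ and $\sigma_\theta=1$ for $\theta\ne2$. The scores in cell $x=(\theta,\tau)$ are independent copies of

$$u(x)+\sigma_\theta\operatorname{sgn}(\beta_\tau)\zeta_x,\qquad\text{with }\operatorname{sgn}0=1.$$

In both cases, every observation $y$ from a cell $(i,\tau)$ satisfies

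$$\sigma_ih_i(\tau)\big(y-u(i,\tau)\big)\ge-C\varepsilon.\tag{10}$$

Let $E$ be the event that, in every cell and for every $j\ge n_0$, the average of the first $j$ scores is within $\varepsilon$ of $u(x)$. It is certain in case (a). In case (b), its probability tends to one as $n_0\to\infty$, by the strong law. The rest of the proof is deterministic on $E$.

**The fitted values.** By linearity and Stewart's bound,

$$\hat f_\theta=a_\theta v+\gamma_\theta(u_\theta-a_\theta)h_\theta+O(\varepsilon),\qquad m_\theta=a_\theta+\gamma_\theta(u_\theta-a_\theta)+O(\varepsilon).\tag{11}$$

At all iterations we therefore have

$$m_1\ge-\tfrac54\delta,\qquad m_2\le\tfrac54\delta,\qquad m_\theta\le-\tfrac{11}4\delta\quad(\theta\ge3).\tag{12}$$

All averages are $O(\delta)$. For small $\delta$, (8) gives $|\mu_\theta-m_\theta|\le zV_\theta/2$. In particular, for large $n_0$ we have $\mu_1-\mu_\theta\ge\delta$ for all $\theta\ge3$.

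**The invariant.** Put $g=m_1-m_2$. We prove by induction that

$$g\ge zV\tag{13}$$

at every iteration. Whenever (13) holds, $\mu_1-\mu_2\ge g/2>0$, so design 1 is the unique leader. Thus (13) implies the theorem.

Initially, (11) and the choice of $L$ give $m_2\le-\frac74\delta$. Hence $g\ge\delta/2\ge zV$ for large $n_0$.

The quantity $V$ never increases, and trials on designs $\theta\ge3$ do not change $g$. Consider a trial $((i,\tau),q)$ with $i\in\{1,2\}$ and observation $y$. The least-squares update changes $g$ to $g^+$, where

$$g^+-g=\chi V_i\,\sigma_ih_i(\tau)\big(y-\hat f_i(\tau)\big),\qquad \chi=\frac1{\lambda_{i\tau}/q+\phi(\tau)^\top A_i^{-1}\phi(\tau)}\in(0,C].\tag{14}$$

*Case 1: $g\ge2zV$.* Both $u(i,\tau)$ and $\hat f_i(\tau)$ are $O(\delta)$. By (10) and (14), $g^+\ge g-C\delta V\ge zV$ for small $\delta$.

*Case 2: $zV\le g<2zV$.* In instance (a), $m_1$ is identically $-\delta$, so trials on design 1 do not change $g$. We may therefore assume that $i=2$ or that we are in instance (b). Then $\rho_i(\kappa)<1$ and $\sigma_ia_i=L\delta$.

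Design 1 is the leader and $\mu_1-\mu_2\le3zV$, so Lemma 4 shows that $\tau<T$. For large $n_0$ we have $g\le\delta/4$, and (12) gives $|m_1|,|m_2|\le\frac32\delta$. Since $L\ge3$, it follows that $\sigma_i(a_i-m_i)\ge\delta$.

Because $\tau$ is short, (11) gives

$$u(i,\tau)-\hat f_i(\tau)=(a_i-m_i)h_i(\tau)+O(\varepsilon).$$

Combining this with (10), (14) and Lemma 3,

$$g^+-g\ge\chi V_i\big[\sigma_i(a_i-m_i)h_i(\tau)^2-C\varepsilon\big]\ge\chi V_i\big(\delta h_0^2-C\varepsilon\big)\ge0$$

for small $\varepsilon$. This completes the induction. ∎

## C Proof of Theorem 3

**Part (a).** Choose $t$ with $1<t<\min_\theta\rho_\theta(1)$. If the lead has a positive limit inferior, Lemma 2 applies with $R=t$ at all late iterations, because the count of the selected cell tends to infinity. Duality gives (4) with $R_\tau=t$, since $\rho_\theta(1)/t>1$. The proof of Theorem 1(a), started at a late iteration with these $R_\tau$, shows that there are finitely many short trials. The proof of Theorem 1(b) then gives consistency.

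Now take the instance of Theorem 2(a), and suppose design 2 receives finitely many full-length trials. After the last one, $\gamma_2$ is nonincreasing. By (11) with $\varepsilon=0$, the positive quantity $g$ is then nondecreasing. The lead is at least $\min\{g/2,\delta\}$, so it has a positive limit inferior and the run is consistent. This contradicts Theorem 2(a).

**Part (b).** Suppose BESD selects $(\theta,T)$. Then (2) holds with $R=1$. For $\beta$ attaining $\rho_\theta(1)$, (1) and (2) give

$$1=p_\theta(T)=\sum_{\tau<T}\beta_\tau p_\theta(\tau)\le\rho_\theta(1)\sqrt{1+Q/n_0}<1,$$

a contradiction.

Finally, take two functions $u$ that differ only at $(\theta,T)$. With normal scores, they induce mutually absolutely continuous laws on runs, since only the $n_0$ initial scores from that cell are ever observed. The posterior mean $\mu_\theta$ cannot converge almost surely to a different limit under each of these laws. ∎
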